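# Optimal Boosting of Weak Variable Selectors via Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Variable Selection (TVS) runs a black-box learner on small subsets of $p$ predictors and reinforces the ones it picks. The aim is to make an unreliable learner reliable, yet existing guarantees assume that it already classifies every variable correctly, more often than not, in every subset. We determine when, and at what cost, a much weaker learner can be boosted. It needs to be right only on subsets containing all $q$ signals. On other subsets, the missing signals, added one at a time, must be picked with total probability at least $\gamma$. The learner may make $k$ false discoveries per call on average, placed arbitrarily. We find a sharp threshold at subset size $m=kq/\gamma$. Above it, TVS with a two-point prior locates the signals in order $pq/(\gamma m)$ calls, which is optimal, and majority votes then give exact recovery. Below it, no procedure is nearly linear in $p$: for $m=\lambda k/\gamma$ with $\lambda\le q$, the optimal number of calls is $p^{\min\{q,\,q+2-\lceil\lambda\rceil\}+o(1)}$. An algebraic construction shows that the threshold, and about half of this exponent, persist for deterministic learners.

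**Keywords:** *Boosting, Combinatorial Bandits, Oracle Complexity, Spike-and-Slab, Thompson Sampling, Variable Selection*

## 1 Interpreting Weak Learners

Flexible prediction methods are often asked which variables matter. In the regression model

$$Y_j=f_0(\boldsymbol x_j)+\epsilon_j,\qquad \boldsymbol x_j\in\mathbb R^p,\quad 1\le j\le n,$$

the task is to find a small set $S^\star$ of coordinates on which $f_0$ depends. For large $p$, a learner such as BART (Chipman et al., 2010) may be affordable only on a few columns at a time. Liu and Ročková (2023) proposed to let a bandit algorithm choose those columns. Their Thompson Variable Selection (TVS) rests on the idea that reinforcement will correct the errors of a cheap learner. This is a boosting claim in the sense of Schapire (1990), and their experiments support it.

The available theory covers less. Liu and Ročková (2023) assume that the learner picks every signal with probability above $1/2$, and every noise variable with probability below $1/2$, whichever other variables are present. Such a learner could simply be run on one variable at a time. The Thompson sampling analysis of Le and Lin (2026) uses a margin condition of the same kind. For other adaptive subspace methods, Staerk et al. (2021) prove convergence when the signals have a fixed order in which each is selected whenever its predecessors are present. Sutera et al. (2018) and Tian and Feng (2021) use related stepwise conditions. Liu and Zheng (2026) prove exact selection by adaptive minipatches for independent features. These results leave open how large the subsets must be for a weak learner to be boosted, and how many fits are then needed.

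This paper answers both questions. Our learner may reject signals and favor noise whenever its input is incomplete, and no ordering of the signals is assumed. It is described by an edge $\gamma$ and a bound $k$ on its expected number of false discoveries. With at most $q$ signals and subsets of size $m\approx\lambda k/\gamma=p^{o(1)}$, we show that the best possible procedure makes $p^{\kappa(\lambda)+o(1)}$ calls, where

$$\kappa(\lambda)=\begin{cases}1,&\lambda>q,\\ \min\{q,\;q+2-\lceil\lambda\rceil\},&0<\lambda\le q.\end{cases}\tag{1}$$

Above the threshold, Thompson sampling attains the optimal order $pq/(\gamma m)$.

The closest antecedent of our upper bound comes from linear programming. Clarkson (1995) solves programs in dimension $d$ by reweighting constraints and solving subproblems of size $O(d^2)$, and Gärtner et al. (2008) extend this to violator spaces. We borrow his idea that some missing element of the solution gains weight in each round while few other elements do. Our product $kq$ corresponds to his $d^2$. Those algorithms use an exact solver and test every constraint in every round, whereas our feedback is random and concerns only the variables played. To our knowledge, the sharp threshold and the lower bounds have no counterpart in that work.

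Section 2 reviews TVS and Section 3 defines weak selectors. Section 4 presents the algorithm and its analysis. Section 5 gives the lower bounds and establishes (1), and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Thompson Variable Selection Revisited

Write $[p]=\{1,\dots,p\}$ and $S+i=S\cup\{i\}$. A *selector* maps a set $S\subseteq[p]$ to a random subset $A(S)\subseteq S$, using fresh randomness at each call. The randomness may come from MCMC on fixed data or from a new batch of observations. Put

$$\theta_i(S)=\mathbb P(i\in A(S)).$$

TVS treats each variable as a Bernoulli arm. In round $t$ it samples a mean reward for each arm from its posterior (Thompson, 1933) and plays the set $S_t$ of arms whose samples reach a cutoff. It observes $z_i^t=\mathbb I(i\in A(S_t))$ and updates the posteriors of the played arms. By default, the prior is uniform and the cutoff is $1/2$, as in the median probability model of Barbieri and Berger (2004).

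The *strong identifiability* assumption of Liu and Ročková (2023) requires $\theta_i(S)>1/2+\alpha$ for signals and $\theta_i(S)<1/2-\alpha$ for noise, for all $S\ni i$. It can fail even in linear models. If standardized predictors $x_1,x_2$ have correlation $\rho\neq0$ and $f_0=x_1-\rho x_2$, then $x_2$ is uncorrelated with the response, while a noisy copy of $x_1$ looks important on its own. Without strong identifiability, default TVS can be exponentially slow.

**Lemma 1.** *Let $A(S)=\{1,\dots,j\}$, where $j\le q$ is maximal with $\{1,\dots,j\}\subseteq S$. The probability that default TVS rewards variable $q$ within $T$ rounds is at most $(2/3)^q(1+T/2)^5$.*

*Proof.* An arm with $f$ failures and no successes is played with probability $2^{-1-f}$. Drive each arm by its own uniform random variables, and let $Z_j$ be the set of rounds in which arm $j$ would be played if all its rewards were zero. The sets $Z_j$ are iid, and $u_t=\mathbb P(t\in Z_j)\le1/2$.

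Let $F=|Z_j\cap[T]|$. Each round adds $1/2$ to the mean of $2^F$, so $\mathbb E2^F=1+T/2$. Jensen's inequality gives $\sum_{t\le T}u_t\le\log_2(1+T/2)$.

The first round $\tau_j$ with $\{1,\dots,j\}\subseteq S_t$ is also the first in which arm $j$ is rewarded. Hence $\tau_j\in Z_j$ and $\tau_1\le\dots\le\tau_q$. Using $(1-x)^{-1}\le e^{2x}$ on $[0,3/4]$,

$$\mathbb P(\tau_q\le T)\le\sum_{t_1\le\dots\le t_q\le T}\prod_ju_{t_j}\le(2/3)^q\prod_{t\le T}(1-3u_t/2)^{-1}\le(2/3)^qe^{3\sum_{t\le T}u_t}.$$

The claim follows because $3/\log2<5$. ∎

## 3 Variable Selection as a Boosting Problem

### 3.1 Weak Selectors

**Assumption 1.** Let $q\ge1$, $k\ge0$, $0<\gamma\le1$ and $0<\alpha\le1/2$. A selector is *weak* with target $S^\star$, where $|S^\star|\le q$, if the following hold.

- **(E) Edge.** If $S\not\supseteq S^\star$, then $\sum_{i\in S^\star\setminus S}\theta_i(S+i)\ge\gamma$.
- **(P) Parsimony.** For every $S$, we have $\sum_{i\in S\setminus S^\star}\theta_i(S)\le k$.
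- **(I) Identifiability.** If $S\supseteq S^\star$, then $\theta_i(S)\ge1/2+\alpha$ for $i\in S^\star$, and $\theta_i(S)\le1/2-\alpha$ for $i\notin S^\star$.

The selector is *focused* if (E) holds with a maximum in place of the sum.

Condition (I) makes the target unique, as one sees by applying it to the union of two targets. Condition (E) lets the detectable signals change arbitrarily with $S$. Both follow from strong identifiability.

Condition (P) is additional, and we use it only to keep the subsets small. It resembles the bound on the average number of selections in stability selection (Meinshausen and Bühlmann, 2010). It holds automatically for a forest with at most $k$ splits. The selector of Lemma 1 is focused, with $k=0$ and $\gamma=1$.

### 3.2 Two Feedback Rules

The edge condition arises naturally for penalized estimators and for posterior draws.

**Lemma 2.** *(a) Let $\mathcal L$ be a convex differentiable function of finite-dimensional blocks $\beta_1,\dots,\beta_p$. Suppose that for every $S$, the criterion $\mathcal L(\beta)+\sum_i\|\beta_i\|$ has a unique minimizer $\beta^S$ among vectors supported on $S$. Then $A(S)=\operatorname{supp}\beta^S$ is focused, with $S^\star=A([p])$, $\gamma=1$, $\alpha=1/2$ and $k=\max_S|A(S)|$.*

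*(b) Let $\Pi$ be a posterior on models of size at most $k$, with $\Pi(\emptyset)>0$ and $\Pi(S^\star)\ge1/2+\alpha$, where $|S^\star|\le q$. Suppose that every $B\not\supseteq S^\star$ can be turned into some $B'$ with $\Pi(B')\ge(q+1)p\,\Pi(B)$ by adding one element of $S^\star\setminus B$ and deleting at most one element of $B$. Then a draw $A(S)$ from $\Pi(\,\cdot\mid B\subseteq S)$ is a weak selector with $\gamma=1/2$. Its target $S^\star$ is the median probability model.*

*Proof.* (a) If $S\supseteq S^\star$, then $\beta^S=\beta^{[p]}$, which gives (I). Suppose that no $i\in S^\star\setminus S$ belongs to $A(S+i)$. Then $\beta^{S+i}=\beta^S$ for each such $i$, so $\beta^S$ satisfies the blockwise optimality conditions on $S\cup S^\star$. Thus $\beta^S=\beta^{[p]}$ and $S\supseteq S^\star$.

(b) Only (E) needs proof. Fix $S\not\supseteq S^\star$, and put $Z(S)=\sum_{B\subseteq S}\Pi(B)$ and $x_i=Z(S+i)/Z(S)-1$. Given $B'$ and the added element $i$, there are at most $p$ choices of $B$. Sum the assumed inequality over $B\subseteq S$, separating $i\in S$ from $i\notin S$:

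$$(q+1)pZ(S)\le qpZ(S)+pZ(S)\sum_{i\in S^\star\setminus S}x_i.$$

Hence $\sum x_i\ge1$, and $\sum\theta_i(S+i)=\sum x_i/(1+x_i)\ge1/2$. ∎

Part (a) covers group-penalized additive models. It also covers the LASSO for every design in general position, with $k\le n$ (Tibshirani, 2013). Add-or-swap conditions like the one in (b) underlie the MCMC analysis of Yang et al. (2016).

### 3.3 The Cost of Boosting

A *wrapper with budget $m$*, where $q\le m\le p$, is a randomized procedure that calls the selector on adaptively chosen sets of size at most $m$ and then outputs a set. It may know $q,k,\gamma,\alpha$, and its other computations are free. Let $N$ be the least worst-case number of calls with which some wrapper outputs $S^\star$ with probability at least $2/3$ for every weak selector.

A heuristic suggests where the difficulty lies. Each missing signal may be picked at rate $\gamma/q$, and each of $m$ noise variables at rate $k/m$. These rates cross at $m=kq/\gamma$. But the selector can also concentrate its false discoveries on a few decoys and change them as the subset changes. A wrapper has to cope with all such behavior.

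## 4 Introducing Boosted TVS

We lower the cutoff of TVS to a level $\mu<\gamma/q$. We also replace the beta prior by a two-point prior of spike-and-slab type. For $0<\eta<1$ and $w>0$, the mean reward of an arm is either $\mu_0=\mu-\eta\mu(1-\mu)$ or $\mu$, with prior odds $w$ in favor of $\mu_0$.

A success multiplies these odds by $\mu_0/\mu=1-\eta(1-\mu)$. A failure multiplies them by $(1-\mu_0)/(1-\mu)=1+\eta\mu$. Thompson sampling therefore takes the following form.

> **Algorithm 1: Boosted TVS**
>
> **Input.** Choose $\mu,\eta,w$ and set $O_i(1)=w$ for all $i$. Repeat for $t=1,2,\dots$
>
> **Choose Step.** Put each $i$ in $S_t$ independently, with probability $\pi_i(t)=1/(1+O_i(t))$.
>
> **Reward Step.** Set $z_i^t=\mathbb I(i\in A(S_t))$.
>
> **Reward Step under a budget $m$.** Call round $t$ *open* if $\sum_i\pi_i(t)\le(1-\eta)m$. If it is open and $|S_t|\le m$, set $z_i^t$ as above. Otherwise make no call and set all $z_i^t=0$.
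>
> **Update Step.** Set $O_i(t+1)=O_i(t)[1-\eta(z_i^t-\mu)]$ for $i\in S_t$, and leave the other odds unchanged.

### 4.1 Regret Analysis

The Bernoulli model behind the update is misspecified, because an arm's reward depends on the other arms played. Even so, the posterior odds keep an unbiased account of the reward that an arm forgoes when it is left out. Two-point priors were studied for stochastic bandits by Bubeck and Liu (2013), and multiplicative bandit updates without importance weights by Zimmert and Marinov (2024).

**Lemma 3.** *Suppose the rewards in round $t$ come from a selector with means $\theta_i^t(\cdot)$, which may depend arbitrarily on earlier rounds. For every $i$ and $T$,*

$$\mathbb E\sum_{t\le T}\mathbb I(i\notin S_t)\,[\theta_i^t(S_t+i)-\mu]=\frac{w-\mathbb E\,O_i(T+1)}{\eta}\le\frac w\eta,\tag{2}$$

$$\mathbb E\sum_{t\le T}\mathbb I(i\in S_t)\le\frac{\mathbb E\sum_{t\le T}z_i^t}{(1-\eta)^2\mu}+\frac{T}{(1-\eta)w}.\tag{3}$$

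*Proof.* Let $\mathbb P_t$ and $\mathbb E_t$ denote conditioning on earlier rounds. The arms are sampled independently, so $O_i(t)\,\mathbb P_t(S_t=S+i)=\mathbb P_t(S_t=S)$ whenever $i\notin S$. Hence

$$\mathbb E_t[O_i(t+1)-O_i(t)]=-\eta\sum_{S\not\ni i}\mathbb P_t(S_t=S)\,[\theta_i^t(S+i)-\mu].$$

Summing over $t$ gives (2). In particular, $\mathbb E\,O_i(T+1)\le w+\eta\mu T$, so $\mathbb E\log[O_i(T+1)/w]\le\eta\mu T/w$.

For $z\in\{0,1\}$ we have $1-\eta(z-\mu)\ge(1+\eta\mu)(1-\eta)^z$. Therefore

$$\log[1-\eta(z-\mu)]\ge\eta(1-\eta)\mu-\frac{\eta z}{1-\eta}.$$

Summing over the rounds in which $i$ is played and taking expectations gives (3). ∎

Inequality (2) limits how long the signals can stay out, and (3) limits how long noise can stay in.

**Theorem 1.** *Run Algorithm 1 without a budget, with $0<\mu<\gamma/q$, on a selector satisfying (E).*

*(a) Over the infinite horizon,*

$$\mathbb E\,\#\{t:S_t\not\supseteq S^\star\}\le\frac{qw}{\eta(\gamma-q\mu)}.$$

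*(b) If (P) holds, then for every $T$,*

$$\frac1T\sum_{t\le T}\mathbb E|S_t\setminus S^\star|\le\frac{k}{(1-\eta)^2\mu}+\frac{p}{(1-\eta)w}.$$

*(c) If (I) holds, then almost surely $\{i:\sum_{t\le T}z_i^t>T/2\}=S^\star$ for all large $T$.*

*Proof.* Appendix A.

For the selector of Lemma 1, the choices $w=1$, $\eta=1/2$ and $\mu=1/(2q)$ leave at most $4q$ incomplete rounds in expectation. Default TVS needs $e^{\Omega(q)}$.

### 4.2 Keeping to a Budget

Theorem 1(b) controls only the average subset size. Under a hard budget, the zero rewards in skipped rounds penalize signals as well as noise. The next theorem shows that this costs nothing in the leading constant.

**Theorem 2.** *Assume (E) and (P). Let $0<\varepsilon<1$ and $\eta=\varepsilon/12$, and suppose that*

$$kq/\gamma+q\le(1-\varepsilon)m\qquad\text{and}\qquad m\ge2\eta^{-2}\log(1/\eta).\tag{4}$$

*Run Algorithm 1 under the budget $m$ with*

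$$\mu=\frac{\eta\gamma}{q},\qquad w=\frac p{\eta m},\qquad T=\Big\lceil\frac{pq}{\eta^4\gamma m}\Big\rceil.$$

*If $\tau$ is uniform on $[T]$ and independent of the run, then $\mathbb P(S^\star\subseteq S_\tau,\ |S_\tau|\le m)\ge2\eta^2$.*

*Proof.* Appendix B.

Independent runs thus produce a short list of sets, one of which is likely to contain $S^\star$. Majority votes extract the target from such a list.

**Lemma 4.** *Assume (I) and $m\ge2q$. Given $R$ sets of size at most $m$, one of which contains $S^\star$, a wrapper can find $S^\star$ with probability at least $1-\delta$ in $2R\lceil\log(2Rm/\delta)/(2\alpha^2)\rceil$ calls.*

*Proof.* Let $M(U)$ be the set of variables selected in more than half of $\lceil\log(2Rm/\delta)/(2\alpha^2)\rceil$ fresh calls on $U$. Start with $D=\emptyset$. For each listed $U$, compute $D'=M(U)$. If $|D'|\le q$, compute $D''=M(D\cup D')$, and replace $D$ by $D''$ if $|D''|\le q$.

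By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every vote on a superset of $S^\star$ returns $S^\star$. On this event, $D$ becomes $S^\star$ when a set containing $S^\star$ is processed, and it never changes afterwards. ∎

Consequently, under (4) and $m\ge2q$,

$$N\le C_\varepsilon\Big(\frac{pq}{\gamma m}+\frac{\log m}{\alpha^2}\Big),\tag{5}$$

where $C_\varepsilon$ depends only on $\varepsilon$. The first term amounts to showing the learner each column $O(q/\gamma)$ times on average.

## 5 The Limits of Boosting

The following bounds hold for every wrapper, whether or not it is based on bandits.

**Theorem 3.** *(a) If $q\ge5$ and $m\le\gamma p/100$, then for every $k\ge0$,*

$$N+1\ge\frac{pq}{100\,\gamma m}.$$

*(b) If $\gamma m\le k\ell$ for some $\ell\in[q]$, and $b=\min\{q,\,q+2-\ell\}$, then*

$$N+1\ge\frac23\binom qb^{-1}\Big(\frac pm\Big)^b.$$

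*Proof.* Appendix C.

Part (a) shows that the first term of (5) has the optimal order. Part (b) shows that the constant in front of $kq/\gamma$ in (4) is sharp. Indeed, if $m\le(1-\varepsilon)kq/\gamma$ and $\varepsilon p\ge3m$, then taking $\ell=\lceil(1-\varepsilon)q\rceil$ gives

$$N+1\ge\frac23\Big(\frac{\varepsilon p}{3m}\Big)^{\varepsilon q}.$$

A small relative cut in the budget thus turns a cost linear in $q$ into one exponential in $q$. The case $\ell=1$ shows that without parsimony, essentially exhaustive search is needed.

Below the threshold, one can guess a few signals and let Algorithm 1 find the rest. This is optimal, and it yields our main result.

**Theorem 4.** *Fix $q\ge2$, $\alpha$ and $\lambda>0$. Let $p\to\infty$ with $k/\gamma\to\infty$, and suppose that $k/\gamma$ and $1/\gamma$ are both $p^{o(1)}$. If $m=\lfloor\lambda k/\gamma\rfloor$, then*

$$N=p^{\kappa(\lambda)+o(1)},$$

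*with $\kappa$ as in (1).*

*Proof.* Appendix D.

The hard selector in Theorem 3(b) spreads its edge evenly over the missing signals. One might hope to beat the threshold when a single missing signal carries the whole edge, and especially when it is picked with certainty. This is not possible.

**Theorem 5.** *In the setting of Theorem 4, let $\lambda<q$ and $k/(\gamma\log p)\to\infty$. Any wrapper that succeeds with probability at least $2/3$ on all focused selectors needs at least*

$$p^{\max\{2,\ (\lceil q-\lambda\rceil+1)/2\}-o(1)}$$

*calls. If $\gamma=1$, the same holds for deterministic focused selectors.*

*Proof.* Appendix E.

For non-integer $\lambda$, this exponent is at least $\kappa(\lambda)/2$.

## 6 Discussion

A weak selector can be boosted to exact variable selection, and Thompson sampling does so with essentially the smallest subsets and the fewest calls possible. The analysis separates two roles of the cutoff $1/2$. It remains suitable for reporting a model, as in Theorem 1(c). Exploration calls for a cutoff below $\gamma/q$, because a signal may rarely be rewarded until the other signals have arrived. The threshold also gives a criterion for comparing learners. A smaller forest needs smaller subsets whenever it reduces $k$ proportionally more than $\gamma$.

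Our lower bounds concern black-box access, so a particular learner, such as those in Lemma 2, may admit smaller subsets. We have not optimized $C_\varepsilon$, and we have not verified (E) and (I) for short runs of BART. For focused selectors we have located the threshold, but the exponent below it is determined only up to a factor of about two.

## Appendix

### A Proof of Theorem 1

Sum (2) over $i\in S^\star$. By (E), round $t$ contributes at least $\gamma-q\mu$ if $S_t\not\supseteq S^\star$, and it contributes zero otherwise. Letting $T\to\infty$ gives (a). Summing (3) over $i\notin S^\star$ and using (P) gives (b).

By (a), almost surely $S_t\supseteq S^\star$ for all large $t$. The strong law for bounded martingale differences gives $T^{-1}\sum_{t\le T}[z_i^t-\theta_i(S_t)]\to0$ for each $i$. Part (c) now follows from (I). ∎

### B Proof of Theorem 2

Whether a round is open is determined by earlier rounds. Lemma 3 therefore applies with

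$$\theta_i^t(S)=\theta_i(S)\,\mathbb I(t\text{ is open},\ |S|\le m).$$

Put $K=kq/\gamma$, $x=\mathbb P(\tau\text{ is open})$ and $y=\mathbb P(S^\star\subseteq S_\tau,\ |S_\tau|\le m)$. We bound $x$ using the noise arms, and then $y$ using the signal arms.

*Noise arms.* Let $h=(1-\eta)m-q$. By (4), $h\ge K+11\eta m$. In a round that is not open, the conditional mean of $|S_t\setminus S^\star|$ is at least $h$ and no reward is given. In an open round, the noise arms receive total expected reward at most $k$. Summing (3) over the noise arms and dividing by $T$ gives

$$(1-x)h\le\frac{kx}{(1-\eta)^2\mu}+\frac p{(1-\eta)w}\le(1+3\eta)K\,\frac x\eta+2\eta m,$$

where we used $\eta\le1/12$. Since $h\le m$ and $K\le m$, it follows that

$$K+9\eta m\le\frac x\eta\,(K+4\eta m).$$

As $K+4\eta m\le m$, we obtain

$$x\ge\eta(1+5\eta).\tag{6}$$

*Signal arms.* In an open round, $|S_t|$ is conditionally a sum of independent indicators with mean at most $(1-\eta)m$. By Bernstein's inequality and (4), it is at least $m$ with conditional probability at most $e^{-\eta^2m/2}\le\eta$. Hence

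$$\mathbb P(\tau\text{ is open},\ |S_\tau|\le m-1,\ S_\tau\not\supseteq S^\star)\ge(1-\eta)x-y.$$

On this event every set $S_\tau+i$ is within the budget, so (E) gives $\sum_{i\in S^\star\setminus S_\tau}\theta_i^\tau(S_\tau+i)\ge\gamma$. Summing (2) over $S^\star$ and dividing by $\gamma T$ yields

$$(1-\eta)x-y\le\frac{q\mu}\gamma+\frac{qw}{\eta\gamma T}\le\eta+\eta^2.$$

Combined with (6), this gives $y\ge3\eta^2-5\eta^3\ge2\eta^2$. ∎

### C Proof of Theorem 3

In all lower bounds we may assume that the output has size at most $m$, since a larger output is wrong. We count it as the last of $N+1$ sets named by the wrapper. The following is a standard coupling argument.

**Lemma 5.** *Let $S^\star$ be random. Attach to each of its values a selector $A$ with that target, and a family of "revealing" sets that includes $S^\star$. Suppose that on non-revealing sets of size at most $m$, $A$ has the same law as a selector $A_0$ that does not depend on $S^\star$. If each fixed set of size at most $m$ is revealing with probability at most $\beta$, then a wrapper making $N$ calls succeeds with probability at most $(N+1)\beta$.*

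*Proof.* Run the wrapper on $A_0$. The sets it names are independent of $S^\star$, so some of them is revealing with probability at most $(N+1)\beta$. If none is, a coupled run on $A$ is identical, and its output is not $S^\star$. ∎

*Part (b).* Let $S^\star$ be a uniform $q$-subset of $[p]$, and call $U$ revealing if $|U\cap S^\star|\ge b$. Let $A_0$ select each member of its input independently with probability $\gamma/\ell$. Set $A(U)=U\cap S^\star$ if $U$ is revealing or $|U|>m$, and $A(U)=A_0(U)$ otherwise.

Condition (I) holds with $\alpha=1/2$, and (P) holds because $\gamma m/\ell\le k$. For (E), let $S\not\supseteq S^\star$. The sets $S+i$ with $i\in S^\star\setminus S$ all have the same size and the same number of signals. If they are revealing or larger than $m$, then $\theta_i(S+i)=1$. Otherwise $|S\cap S^\star|\le b-2\le q-\ell$. At least $\ell$ signals are then missing, and each contributes $\gamma/\ell$. Now apply Lemma 5 with $\beta=\binom qb(m/p)^b$.

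*Part (a).* Let $S^\star=\{s_1,\dots,s_q\}$ be sampled uniformly without replacement. In call $t$, let $A_1(U)$ return those $s_j\in U$ with $\xi_{tj}=1$, where the $\xi_{tj}$ are independent Bernoulli$(2\gamma/q)$ variables. Set $A(U)=U\cap S^\star$ if $|U\cap S^\star|>q/2$, and $A(U)=A_1(U)$ otherwise.

This selector satisfies (I) and makes no false discoveries. It satisfies (E) because either $\theta_i(S+i)=1$ for the missing signals, or at least $q/2$ signals are missing and each contributes $2\gamma/q$.

Run the wrapper on $A_1$ with the same randomness. Success on $A$ requires that this run name a set with more than $q/2$ signals. Put $u=\lceil q/4\rceil\ge2$. Then one of two events occurs:

1. More than $q/4$ distinct signals are returned during the run.
2. Some named set contains $u$ signals that no earlier call returned.

For $J\subseteq[q]$, consider also the run in which the signals $s_j$ with $j\in J$ are never returned. It names the same sets as the run on $A_1$, up to and including the first call in which $A_1$ returns one of these signals. Given the other signals, it is independent of $(s_j,\xi_{tj})_{j\in J,\,t\ge1}$. Since $p\ge2q$, each set it names contains all of these $|J|$ signals with probability at most $(2m/p)^{|J|}$.

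Taking $|J|=1$, a given signal is ever returned with probability at most $4N\gamma m/(pq)$. By Markov's inequality, event 1 has probability at most $16N\gamma m/(pq)$.

Taking $|J|=u$, event 2 has probability at most

$$(N+1)\binom qu\Big(\frac{2m}p\Big)^u\le(N+1)\Big(\frac{22m}p\Big)^u\le(N+1)\frac{22\gamma m}{p}\,(0.22)^{u-1}\le39(N+1)\frac{\gamma m}{pq}.$$

Here we used $\binom qu\le(4e)^u$, $m\le\gamma p/100$ and $(0.22)^{u-1}\le0.44/u\le1.76/q$. Thus $2/3\le55(N+1)\gamma m/(pq)$, which proves (a). ∎

### D Proof of Theorem 4

Note that $m\to\infty$ and $m=p^{o(1)}$.

*Lower bound.* For $\lambda\le q$, apply Theorem 3(b) with $\ell=\lceil\lambda\rceil$. For $\lambda>q$, apply Lemma 5 with a uniform $q$-subset $S^\star$, $A(U)=U\cap S^\star$ and $A_0(U)=\emptyset$. A set is revealing if it meets $S^\star$, so we may take $\beta=qm/p$.

*Upper bound.* For $\lambda>q$, condition (4) holds for some fixed $\varepsilon>0$ and all large $p$, so (5) applies. For $\lambda\le1$, apply Lemma 4 to the list of all $q$-subsets.

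For $1<\lambda\le q$, put $q'=\lceil\lambda\rceil-1$, so that $1\le q'<\lambda$. For each set $J$ of size $q-q'$, define a selector on $[p]\setminus J$ by

$$A_J(S)=A(S\cup J)\setminus J.$$

For at least one $J$ we have $|S^\star\setminus J|\le q'$. Then $A_J$ satisfies (E) and (P) with target $S^\star\setminus J$. Since $q'<\lambda$, condition (4) holds for $q'$ and the budget $m-|J|$, with some fixed $\varepsilon>0$.

For every $J$, run the procedure of Theorem 2 a large constant number of times, and list the resulting sets $S_\tau\cup J$ of size at most $m$. With probability at least $5/6$, one of them contains $S^\star$. Finish with Lemma 4, taking $\delta=1/6$. The number of calls is at most $p^{q-q'+1+o(1)}=p^{\kappa(\lambda)+o(1)}$. ∎

### E Proof of Theorem 5

We describe a selector through the sets $V(S)$ of variables that would be picked if added to $S$. Whether $i$ is picked from $U$ then depends on $V(U\setminus\{i\})$. This resembles a hat guessing game (Butler et al., 2008), in which each player acts on what the others hold. We need $V(S)$ to meet nearly every possible target while few variables are picked from any one input.

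We use the symmetric local lemma (Erdős and Lovász, 1975). If each of finitely many events has probability at most $\rho$ and is mutually independent of all but at most $D$ of the others, and $e\rho(D+1)\le1$, then with positive probability none occurs.

**Lemma 6.** *In the setting of Theorem 5, fix $\ell>\lambda$. For each $S$ with $|S|<m$, let $V(S)\subseteq[p]\setminus S$ be a random set. Let $S^\star$ be an independent random $q$-subset. Attach to each of its values a family of revealing sets that includes all its supersets. Suppose that:*

*(i) $\mathbb P(i\in V(S))\le1/\ell$ for all $i$ and $S$;*

*(ii) if $S\not\supseteq S^\star$ and $|S|<m$, then either every realization of $V(S)$ meets $S^\star$, or $S+i$ is revealing for some $i\in S^\star\setminus S$;*

*(iii) each fixed set of size at most $m$ is revealing with probability at most $\beta$.*

*Then, for large $p$, success with probability $2/3$ on all focused selectors requires at least $2/(3\beta)-1$ calls. If $\gamma=1$, this holds for deterministic focused selectors.*

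*Proof.* Draw the sets $V(S)$ independently. For $|U|\le m$, put

$$G(U)=\{i\in U:i\in V(U\setminus\{i\})\}.$$

The size of $G(U)$ is a sum of independent indicators with mean at most $m/\ell\le(\lambda/\ell)k/\gamma$. By Bernstein's inequality, it exceeds $k/\gamma$ with probability at most $\exp\{-(1-\lambda/\ell)^2k/(2\gamma)\}$. This event shares a random set with at most $mp$ others. Since $k/(\gamma\log p)\to\infty$, the local lemma provides a realization with $|G(U)|\le k/\gamma$ for all $|U|\le m$. Fix such a realization.

Let $A_0(U)$ be $G(U)$ with probability $\gamma$, and empty otherwise. Set $A(U)=U\cap S^\star$ if $U$ is revealing or $|U|>m$, and $A(U)=A_0(U)$ otherwise. Then (P) and (I) hold, and $A$ is deterministic if $\gamma=1$.

Let $S\not\supseteq S^\star$. If $S+i$ is revealing or larger than $m$ for some $i\in S^\star\setminus S$, then $\theta_i(S+i)=1$. Otherwise (ii) provides $i\in V(S)\cap S^\star$, and $\theta_i(S+i)=\gamma$. So $A$ is focused, and Lemma 5 applies. ∎

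**The exponent $2$.** Take $q$ disjoint blocks of $\lfloor p/q\rfloor$ variables. Let $S^\star$ consist of one uniform element from each block, chosen independently. Let $V(S)$ be a uniformly chosen block with the elements of $S$ removed. Call a set revealing if it contains at least two signals.

Condition (i) holds with $\ell=q$. If $S$ contains no signal, then $V(S)$ meets $S^\star$. Otherwise, adding any missing signal makes it revealing. So (ii) holds, and (iii) holds with $\beta=m^2/\lfloor p/q\rfloor^2=p^{-2+o(1)}$.

**The exponent $(d+1)/2$, where $d=\lceil q-\lambda\rceil$.** Here $1\le d\le q$, and we take $\ell=q-d+1>\lambda$. The signals will be rows of a symmetric bivariate polynomial, a device from key distribution (Blom, 1985; Blundo et al., 1993).

*The variables and the target.* By Bertrand's postulate, there is a prime $L$ with $L^d\le p/q<(2L)^d$. For large $p$ we have $L>q$, so we may regard $[q]$ as a subset of the field $\mathbb F_L$.

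Label $qL^d$ of the variables by the pairs $(c,g)$, where $c\in[q]$ is a *color* and $g$ is a polynomial over $\mathbb F_L$ of degree less than $d$. The remaining variables are never placed in $V(S)$ or $S^\star$. Call $(c,g)$ and $(c',g')$ *compatible* if $c\ne c'$ and $g(c')=g'(c)$.

Let $P$ be uniform among the $L^{d(d+1)/2}$ symmetric bivariate polynomials of degree less than $d$ in each argument. Put

$$S^\star=\{(c,P(c,\cdot)):c\in[q]\}.$$

By symmetry of $P$, any two signals are compatible.

*Closures.* For a set $B$ and a labeled variable $v$, let $C_B(v)$ be the set of colors of those members of $B$ that are compatible with $v$. Define

$$B^+=B\cup\{v:|C_B(v)|\ge d\},\qquad B^{(0)}=B,\qquad B^{(j+1)}=(B^{(j)})^+.$$

The set $B^{(j)}$ increases with $j$ and with $B$. By interpolation, a variable is determined by its color and by $d$ compatible variables of distinct colors. Hence $|B^+|\le|B|+q|B|^d$. Since $q$ is fixed, $|U^{(q)}|\le p^{o(1)}$ uniformly over $|U|\le m$.

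Call $U$ revealing if $S^\star\subseteq U^{(q)}$. Every superset of $S^\star$ is revealing.

*The random sets.* Let $(\sigma_1,\dots,\sigma_q)$ be a uniform ordering of the colors. Put a variable $v$ of color $\sigma_j$ in $V(S)$ if and only if

$$v\notin S^{(j)}\qquad\text{and}\qquad\{\sigma_1,\dots,\sigma_{j-1}\}\subseteq C_{S^{(j-1)}}(v).\tag{7}$$

In particular, $V(S)$ is disjoint from $S$.

*Condition (i).* Fix $v$ of color $c$. If $v\in S^{(1)}$, it never belongs to $V(S)$. Otherwise let $j^*\in[q]$ be maximal with $v\notin S^{(j^*)}$, and put $C=C_{S^{(j^*-1)}}(v)$. This set does not depend on $\sigma$ and does not contain $c$. It has at most $d-1$ elements, because $v\notin S^{(j^*)}$.

If (7) holds, then $j\le j^*$, so every color preceding $c$ lies in $C$. Thus $c$ comes first among the colors outside $C$. There are at least $q-d+1=\ell$ such colors, so this has probability at most $1/\ell$.

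*Condition (ii).* If $S$ is revealing, so is every $S+i$. Suppose that it is not. Fix any ordering $\sigma$, and let $v_j$ be the signal of color $\sigma_j$. Since $S^\star\not\subseteq S^{(q)}$, there is a smallest $j$ with $v_j\notin S^{(j)}$. For each $l<j$, the signal $v_l$ lies in $S^{(l)}\subseteq S^{(j-1)}$ and is compatible with $v_j$. So $v_j$ satisfies (7), and $V(S)$ meets $S^\star$.

*Condition (iii).* The rows $P(1,\cdot),\dots,P(d,\cdot)$ determine $P$. A fixed set $U$ is therefore revealing for at most $|U^{(q)}|^d$ polynomials, and we may take

$$\beta=p^{o(1)}L^{-d(d+1)/2}=p^{-(d+1)/2+o(1)}.$$

Applying Lemma 6 to the two constructions proves Theorem 5. ∎

## References

Barbieri, M. M. and J. O. Berger (2004). Optimal predictive model selection. *Annals of Statistics* 32.

Blom, R. (1985). An optimal class of symmetric key generation systems. *EUROCRYPT '84*.

Blundo, C., A. De Santis, A. Herzberg, S. Kutten, U. Vaccaro and M. Yung (1993). Perfectly-secure key distribution for dynamic conferences. *CRYPTO '92*.

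Bubeck, S. and C.-Y. Liu (2013). Prior-free and prior-dependent regret bounds for Thompson sampling. *NeurIPS*.

Butler, S., M. T. Hajiaghayi, R. D. Kleinberg and T. Leighton (2008). Hat guessing games. *SIAM Journal on Discrete Mathematics* 22.

Chipman, H. A., E. I. George and R. E. McCulloch (2010). BART: Bayesian additive regression trees. *Annals of Applied Statistics* 4.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42.

Erdős, P. and L. Lovász (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*.

Gärtner, B., J. Matoušek, L. Rüst and P. Škovroň (2008). Violator spaces: structure and algorithms. *Discrete Applied Mathematics* 156.

Le, Y. and X. Lin (2026). Counterfactual advantage-guided Thompson sampling for high-dimensional feature selection. arXiv:2612.42752.

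Liu, X. and L. Zheng (2026). Model-agnostic feature selection via LOCO-guided adaptive minipatch sampling. arXiv:2609.24126.

Liu, Y. and V. Ročková (2023). Variable selection via Thompson sampling. *Journal of the American Statistical Association* 118. arXiv:2007.00187.

Meinshausen, N. and P. Bühlmann (2010). Stability selection. *Journal of the Royal Statistical Society B* 72.

Schapire, R. E. (1990). The strength of weak learnability. *Machine Learning* 5.

Staerk, C., M. Kateri and I. Ntzoufras (2021). High-dimensional variable selection via low-dimensional adaptive learning. *Electronic Journal of Statistics* 15.

Sutera, A., C. Châtel, G. Louppe, L. Wehenkel and P. Geurts (2018). Random subspace with trees for feature selection under memory constraints. *AISTATS*.

Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* 25.

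Tian, Y. and Y. Feng (2021). RaSE: random subspace ensemble classification. *Journal of Machine Learning Research* 22.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electronic Journal of Statistics* 7.

Yang, Y., M. J. Wainwright and M. I. Jordan (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics* 44.

Zimmert, J. and T. V. Marinov (2024). PRODuctive bandits: importance weighting no more. *NeurIPS*.
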